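# Persistent Levitin-Polyak Ill-Posedness of Vector Quasivariational Inequalities with Linear Functional Constraints

Claude

*Autonomous unpublished manuscript*

We consider vector quasivariational inequalities in $\ell^p$, $1<p<\infty$, with $m$ criteria ordered by a pointed cone, a constant operator, a fixed weakly compact constraint set, and $k$ independent linear equations as functional constraints. The operator is tilted along a fixed interior direction of the cone, and the right-hand side of the equations is shifted. If $1\le k\le 2m-3$ and $(m-1)(p-1)>1$, we construct a problem whose small perturbations all have nonempty compact solution sets, although none is Levitin-Polyak well posed. For every other $k$, perturbations with these two properties form a meager set.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1]. When the set of test points depends on the unknown, they become vector quasivariational inequalities. Zhang, Jiang, and Huang [2] studied the following version.

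Let $X_1$ be a closed subset of a normed space $X$, and let $K$ be a closed subset of a metric space $Z$. Let $C$ be a closed convex cone with nonempty interior in a locally convex space $Y$. Given $F:X_1\to L(X,Y)$, $S:X_1\to 2^{X_1}$, and a continuous $g:X_1\to Z$, put $X_0=\{x\in X_1:g(x)\in K\}$. The problem is:

$$\text{Find }\bar x\in X_0\text{ with }\bar x\in S(\bar x)\text{ and }\langle F(\bar x),x-\bar x\rangle\notin-\operatorname{int}C,\quad\forall x\in S(\bar x).\tag{VQVI}$$

The functional constraint $g(\bar x)\in K$ restricts the solution but not the test points.

Levitin-Polyak (LP) well-posedness [3] requires approximate solutions, even slightly infeasible ones, to cluster at solutions. For functional constraints it was developed in [4, 5]. In [2, Theorems 3.7 and 3.9], $X$ is complete, $F$ is continuous, $S$ is closed and lower semicontinuous, and the solution set is nonempty and compact. LP well-posedness is then shown to hold exactly when the Kuratowski measure of the set of $\epsilon$-solutions tends to zero. The sufficient conditions in [2, Propositions 3.12 and 3.13] rest on norm compactness.

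It is natural to ask whether weak compactness is enough for typical data. For one criterion, this is suggested by Stegall's principle [6]: a generic linear functional has a strong minimum on a given weakly compact set. Vector results of this kind, such as [7, 8], concern one efficient point at a time. To our knowledge, they do not decide the question for (VQVI).

In this paper, we show that the answer depends on the number of functional constraints. We work in $\ell^p$ with $Y=\mathbb R^m$, a pointed cone $C$, a constant $F$, a constant weakly compact $S$, and $k$ independent linear equations. We tilt $F$ along a fixed $e\in\operatorname{int}C$ and shift the right-hand side of the equations.

- If $k=0$, then for generic tilts a compact solution set implies LP well-posedness.
- If $1\le k\le 2m-3$ and $(m-1)(p-1)>1$, this implication can fail for *all* small perturbations, each of them solvable. In $\ell^2$, this covers every $m\ge3$.
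- If $k\ge\max\{1,2m-2\}$, the generic problem has no solution.

Thus, when $(m-1)(p-1)>1$, the counterexample exists for every positive number of equations compatible with solvability on an open set. This range extends to almost twice the dimension $m-1$ of the efficient frontier. As in [2], the constraint set is not required to be convex. For convex sets we obtain solvable, persistently ill-posed problems when $1\le k\le m-2$ and $(m-1)(p-1)>2$.

Two earlier ideas enter the construction. Attaching new coordinate directions at a dense set of points follows Matoušek and Matoušková [9]. Mapping a large Cantor set onto a cube by counting its pieces is in the spirit of Whitney [10] and of Keleti, Máthé, and Zindulka [11]. The additional difficulty here is that a tilt destroys some of the pieces. The values of $g$ must therefore be reassigned among the surviving pieces after the tilt is known, although the data are fixed beforehand.

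Section 2 contains definitions and two elementary lemmas. Section 3 proves the three assertions above and the convex variant.

## 2. Definitions and Preliminaries

Fix $e\in\operatorname{int}C$.

*Definition 2.1* (see [2]). Let $x_n\in S(x_n)$ and $0\le\epsilon_n\to0$ satisfy
$$\langle F(x_n),x-x_n\rangle+\epsilon_ne\notin-\operatorname{int}C,\quad\forall x\in S(x_n).$$
Then $\{x_n\}$ is an approximating sequence of *type I* if $d_{X_0}(x_n)\le\epsilon_n$, and of *generalized type I* if $d_K(g(x_n))\le\epsilon_n$. The two *type II* notions also require $y_n\in S(x_n)$ with $\langle F(x_n),y_n-x_n\rangle-\epsilon_ne\in-C$. The problem is *LP well posed* of a given type if it is solvable and every sequence of that type has a subsequence converging to a solution.

The following assumption is in force throughout.

*Assumption A.* (i) $X=X_1=\ell^p$, $1<p<\infty$, $q=p/(p-1)$, $Y=\mathbb R^m$, and $C$ is pointed.

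(ii) $S(x)=D$ for all $x$, where $D$ is nonempty and weakly compact.

(iii) $T\in L(X,Y)$, and $B\in L(X,\mathbb R^k)$ is onto, where $k\ge0$.

For $(w,r)\in X^*\times\mathbb R^k$, put $T_wx=Tx-w(x)e$. We write $(\mathrm{VQVI})_{w,r}$ for the problem with $F\equiv T_w$, $g=B$, and $K=\{r\}$. It satisfies [2, Assumption 1].

Let $C^{*0}=\{\lambda\in C^*:\lambda(e)=1\}$ and $\xi(y)=\max_{\lambda\in C^{*0}}\lambda(y)$. Then $y\in-\operatorname{int}C$ if and only if $\xi(y)<0$. The compact convex set $C^{*0}$ has dimension $d=m-1$. Splitting $Y$ along the kernel of one of its relative interior points and rescaling, we may assume that $Y=\mathbb R^d\times\mathbb R$, $e=(0,1)$, and

$$\xi(s,\tau)=\tau+\max_{a\in\Lambda}a\cdot s,\qquad \{|a|\le4m\}\subseteq\Lambda\subseteq\{|a|\le L\}.\tag{2.1}$$

Here $C^{*0}=\Lambda\times\{1\}$ and $|\cdot|$ is the Euclidean norm. The gap function of [2] is
$$f_w(x)=\sup_{x'\in D}\,[-\xi(T_w(x'-x))],\quad x\in D.$$

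**Lemma 2.2.** *(i) $f_w$ is a nonnegative continuous function of $T_wx$, and hence is weakly continuous. Moreover, $|f_w-f_{w'}|\le\|w-w'\|\operatorname{diam}D$.*

*(ii) The solutions of $(\mathrm{VQVI})_{w,r}$ are the points $x\in D$ with $Bx=r$ and $f_w(x)=0$.*

*(iii) For each of the four types, the approximating sequences are those with $x_n\in D$, $Bx_n\to r$, and $f_w(x_n)\to0$.*

*Proof.* The function $\xi$ is Lipschitz, $\xi(0)=0$, and $\xi(y+te)=\xi(y)+t$. This gives (i) and (ii), and shows that the displayed condition in Definition 2.1 means $f_w(x_n)\le\epsilon_n$. Since $B$ is onto, $d_{X_0}(x)$ is comparable to $|Bx-r|$. The extra type II condition holds with $y_n=x_n$. □

We therefore speak simply of LP well-posedness. For a solvable problem, it means that every approximating sequence has a norm convergent subsequence.

*Definition 2.3.* The *exceptional set* $\mathcal E$ consists of all $(w,r)$ for which $(\mathrm{VQVI})_{w,r}$ has a nonempty compact solution set but is not LP well posed.

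In $\ell^p$ or $\ell^q$, let $P_j$ keep the coordinates of index less than $j$. A bounded set is relatively compact if and only if $\|x-P_jx\|\to0$ uniformly on it. For $I\subseteq\mathbb N$ and $v\in\ell^q$, put
$$\|v\|_{I,j}=\Big(\sum_{i\in I,\ i\ge j}|v_i|^q\Big)^{1/q}.$$
Call $\varphi:\ell^q\to\mathbb R$ *admissible* if it is convex and Lipschitz, $\varphi(0)=0$, and $\varphi(P_jv)\le\varphi(v)$ for all $j,v$. A nondecreasing function $\varrho$ is a *tail modulus* of a function $\varphi$ if
$$\varphi(v)\le\varphi(P_iv)+\varrho(\|v-P_iv\|),\quad\forall i,v.$$
For $\kappa>0$ and $\eta\ge0$, define

$$\varphi[I,\kappa,\eta](v)=\sup_{j\ge1}\big\{\varphi(P_jv)+(\kappa\|v\|_{I,j}-\eta)_+\big\}.\tag{2.2}$$

**Lemma 2.4.** *If $\varphi$ is admissible, then so is $\tilde\varphi=\varphi[I,\kappa,\eta]$. Its Lipschitz constant exceeds that of $\varphi$ by at most $\kappa$, and $\varphi\le\tilde\varphi\le\varphi+\kappa\|\cdot\|$. If $\eta>0$ and $\varphi$ has tail modulus $\varrho$, then $\tilde\varphi$ has tail modulus $\varrho(t)+\min\{\kappa t,\kappa^q\eta^{1-q}t^q\}$.*

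*Proof.* All assertions but the last follow from (2.2), $P_iP_j=P_jP_i$, and $P_jv\to v$. For the last, fix $i,j$ and put $t=\|v-P_iv\|$, $U=\|v\|_{I,j}$, and $U_0=\|P_iv\|_{I,j}$. Then $\varphi(P_jv)\le\varphi(P_jP_iv)+\varrho(t)$, and
$$0\le U-U_0\le t,\qquad U^{q-1}(U-U_0)\le U^q-U_0^q\le t^q.$$
The difference $(\kappa U-\eta)_+-(\kappa U_0-\eta)_+$ is at most $\kappa(U-U_0)$, and it vanishes unless $U>\eta/\kappa$. Taking the supremum over $j$ completes the proof. □

We also use a standard fact [12, Chapters 2 and 12]. If $h$ is finite and convex on a Euclidean space, its Moreau envelope $V(u)=\min_y\{h(y)+|u-y|^2/2\}$ has a 1-Lipschitz gradient, and

$$r\in\partial h(y)\iff r=\nabla V(y+r).\tag{2.3}$$

## 3. Criteria and Counterexamples for LP Well-Posedness of (VQVI)

We begin with the values of $k$ for which $\mathcal E$ is always small.

**Proposition 3.1.** *Let Assumption A hold with $k=0$. Then $\mathcal E$ is meager in $X^*$.*

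*Proof.* For any $x_0\in D$, the function $\xi(T_w(\cdot-x_0))$ attains its minimum on $D$. By subadditivity of $\xi$, every minimizer is a solution. Put
$$\vartheta(w)=\inf_{j\ge1,\ \epsilon>0}\ \sup\{\|x-P_jx\|:x\in D,\ f_w(x)\le\epsilon\}.$$
By Lemma 2.2, $\vartheta$ is upper semicontinuous, and $\vartheta(w)=0$ implies LP well-posedness. The boundary of a closed set is nowhere dense. It is therefore enough to show, for each $\delta>0$, that $\mathcal E$ is meager in the interior $W$ of $\{\vartheta\ge4\delta\}$.

Fix $j$, $w\in W$, and $t>0$. Choose $x_0\in D$ with $f_w(x_0)\le t\delta$ and $\|x_0-P_jx_0\|>3\delta$. Choose a unit vector $\phi\in\ell^q$ with $P_j\phi=0$ and $\phi(x_0)>3\delta$. Suppose that $\|w'-w-t\phi\|\operatorname{diam}D<t\delta$, and let $x$ minimize $\xi(T_{w'}(\cdot-x_0))$ on $D$. Then
$$0\ge\xi(T_{w'}(x-x_0))\ge-2t\delta-t\phi(x-x_0),$$
so $\|x-P_jx\|\ge\phi(x)>\delta$.

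Since $t$ is arbitrary, the tilts having a solution with $\|x-P_jx\|>\delta$ contain a dense open subset of $W$. On the intersection of these sets over $j$, the solution set is not compact. □

**Theorem 3.2.** *Let Assumption A hold. Suppose that $k\ge\max\{1,2m-2\}$, or that $D$ is convex and $k\ge m$. Then the pairs $(w,r)$ for which $(\mathrm{VQVI})_{w,r}$ is solvable form a closed nowhere dense set.*

*Proof.* Closedness follows from Lemma 2.2 and weak compactness. Fix $w$. It suffices to show that
$$\mathcal N=\{(y,r)\in\mathbb R^{2k}:(\mathrm{VQVI})_{w+B^*y,\,r}\text{ is solvable}\}$$
is Lebesgue null.

First, let $k\ge\max\{1,2d\}$. The function
$$h(s,y)=\max_{x\in D}\{y\cdot Bx-\xi(T_wx-(s,0))\}$$
is convex in $y$ and $L$-Lipschitz in $s$. Let $V(s,u)$ be its Moreau envelope in $y$, which is also $L$-Lipschitz in $s$, and put $R=\nabla_uV$.

Suppose that $\bar x$ solves $(\mathrm{VQVI})_{w+B^*y,r}$, and let $s$ be the first component of $T\bar x$. Then $\bar x$ attains $h(s,y)$, so $r\in\partial_yh(s,y)$ and $r=R(s,y+r)$. By Fubini's theorem, we need only show that, for each closed cube $Q\subseteq\mathbb R^d$, the set $R(Q,u)$ is null for almost every $u$. This is clear if $d=0$, so let $d\ge1$.

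For $z\in\mathbb R^d$, the function $\phi=V(s+z,\cdot)-V(s,\cdot)$ satisfies $|\phi|\le L|z|$ and has a 2-Lipschitz gradient. Hence $\phi(u+\nabla\phi(u)/2)-\phi(u)\ge|\nabla\phi(u)|^2/4$, which gives

$$|R(s+z,u)-R(s,u)|^2\le8L|z|.\tag{3.1}$$

For a smooth compactly supported $\zeta\ge0$, integration by parts gives
$$\int\zeta|\nabla\phi|^2\,du\le L|z|\int\big(\zeta|\Delta\phi|+|\nabla\zeta||\nabla\phi|\big)\,du.$$
The function $\Delta_uV$ is bounded and measurable in $(s,u)$, and translations are continuous in $L^1_{\rm loc}$. Integrating over $s$ and using (3.1), we obtain

$$\int_Q\int\zeta(u)\,|R(s+z,u)-R(s,u)|^2\,du\,ds=o(|z|).\tag{3.2}$$

Fix $\epsilon>0$ and divide $Q$ into cubes $Q_i$ of side $t\le1$. Let $n_t(u)$ count those with $\operatorname{diam}R(Q_i,u)\ge\epsilon\sqrt t$. By (3.1), each such cube has two subsets, of volume at least a positive constant times $t^d$, on which the values of $R(\cdot,u)$ differ by at least $\epsilon\sqrt t/2$. For such a cube,
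$$\iint_{Q_i\times Q_i}|R(s,u)-R(s',u)|^2\,ds\,ds'\ge\Gamma_\epsilon t^{2d+1},$$
where $\Gamma_\epsilon>0$ does not depend on $t$, $i$, or $u$. By (3.2), the sum of these double integrals, integrated against $\zeta$, is $o(t^{d+1})$. Thus $\int\zeta n_t\,du=o(t^{-d})$.

By (3.1) again, there is $\Gamma$, independent of $\epsilon$ and $t$, with
$$\operatorname{vol}R(Q,u)\le\Gamma t^{k/2}\big(\epsilon^kt^{-d}+n_t(u)\big).$$
Integrate against $\zeta$, let $t\to0$, and then let $\epsilon\to0$. Since $k\ge2d$, the claim follows.

Second, let $D$ be convex and $k>d$. By separation, a solution of $(\mathrm{VQVI})_{w+B^*y,r}$ attains
$$h_1(a,y)=\max_{x\in D}\{y\cdot Bx-(a,1)\cdot T_wx\}$$
for some $a\in\Lambda$. Hence $\mathcal N$ lies in a linear projection of the graph of $\partial h_1$. By (2.3), this graph is a Lipschitz image of $\mathbb R^{d+k}$, and $d+k<2k$. □

We now turn to the construction. The exponent $\beta=1$ below gives the general example, and $\beta=2$ gives the convex one.

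*Assumption B.* $d,k\ge1$, $\beta\in\{1,2\}$, and $\beta/d<\min\{p-1,\,2/k\}$.

Choose $\gamma,\nu$ with $\beta/d<\gamma<p-1$ and $\gamma<2\nu<2/k$. Let $b$ be the $d$th power of a large integer. For $n\ge0$, put $b_n=b^{n+1}$ and $\Pi_n=b_0\cdots b_{n-1}$, with $\Pi_0=1$, and
$$\theta_n=\theta_0\Pi_n^{-\gamma},\qquad \eta_n=\theta_{n+1}/2,\qquad \rho_n=\rho_0\Pi_n^{-\nu},\qquad \sigma_n=2^{-n}\Pi_n^{-1/d},$$
$$\kappa_n=2^{-n-2},\qquad \hat\kappa_n=1+2^{-n},\qquad N_n=\lceil\pi b_n^\nu\rceil,\qquad M_n=N_n^k.$$
Since $k\nu<1$ and $\gamma(q-1)<1$, we can fix $b$ so that, for all $n$,

$$6M_n\le b_n,\qquad \frac{q4^q}{1-2^{1-q}}\,\kappa_n^{-q}b_n^{\gamma(q-1)}\le\frac{b_n}2.\tag{3.3}$$

The sequence $\log\Pi_n$ grows quadratically, whereas $\log b_n$ grows linearly. Since $\gamma>\beta/d$ and $2\nu>\gamma$, we can next fix $\theta_0\in(0,1]$ and then $\rho_0>0$ so that, for all $n$,

$$4\theta_n\le\sigma_{n+1}^\beta,\qquad 2k\,2^{n+1}\rho_n^2\le2^{-n-1}\frac{\eta_n}{2M_nb_n}.\tag{3.4}$$

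The *cell* of level 0 is $[0,1]^d$. To obtain the *children* of a cell of level $n$, divide it into $b_n$ equal cubes and shrink each by one half about its center. Cells of level $n$ have side $\sigma_n$, and distinct children of such a cell are at distance at least $\sigma_{n+1}$. Let $\Sigma$ be the resulting Cantor set, and let $s|n$ denote the cell of level $n$ containing $s\in\Sigma$.

Fix a countable dense set $\Sigma_0\subseteq\Sigma$, and a sequence $\{s^j\}$ in $\Sigma_0$ taking each of its values infinitely often. Put $I_c=\{j:s^j\in c\}$. For a cell $c$ of level $n$ with parent $c^-$, define
$$\varphi_c=\varphi_{c^-}[I_c,\kappa_n,\eta_n],\qquad \hat\varphi_c=\varphi_{c^-}[I_c,\hat\kappa_n,0],\qquad \omega_c=\hat\varphi_c-\varphi_{c^-},$$
where $\varphi_{c^-}=0$ if $n=0$. Each $\varphi_c$ is $\frac12$-Lipschitz. We call $c$ *good for $v$* if $\omega_c(v)\le\theta_n$. The cell of level 0 is good whenever $\|v\|\le\theta_0/2$.

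The next lemma shows that most children of a good cell are good, with room to spare.

**Lemma 3.3.** *Let $c$ have level $n$. Each child $c'$ satisfies $\varphi_c\le\varphi_{c'}\le\hat\varphi_{c'}\le\hat\varphi_c$. If $c$ is good for $v$, then at most $b_n/2$ children satisfy $\omega_{c'}(v)>\eta_n$.*

*Proof.* The first two inequalities are immediate. Fix $v$ and $i$. The supremum defining $\varphi_c(P_iv)$ is attained at some $j\le i$. Put $U=\|v\|_{I_c,j}$, $U_0=\|P_iv\|_{I_c,j}$, and $u_i=\|v\|_{I_c,i}$, so that $U^q=U_0^q+u_i^q$. Since $\hat\kappa_n=\hat\kappa_{n+1}+2\kappa_n$,

$$\varphi_c(P_iv)+\hat\kappa_{n+1}u_i\le\varphi_{c^-}(P_jv)+(\kappa_n+\hat\kappa_{n+1})U\le\hat\varphi_c(v)-\kappa_nU.\tag{3.5}$$

Taking the supremum over $i$ gives $\hat\varphi_{c'}\le\hat\varphi_c$.

Put $\Delta_i=\varphi_c(v)-\varphi_c(P_iv)+\eta_n\ge\eta_n$. Using the same $j$ in the definition of $\varphi_c(v)$ gives $\Delta_i\ge\kappa_n(U-U_0)$. Hence

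$$u_i^q\le qU^{q-1}\Delta_i/\kappa_n.\tag{3.6}$$

Now let $c$ be good and $\omega_{c'}(v)>\eta_n$. There is an index $i=i(c')$ with $\hat\kappa_{n+1}\|v\|_{I_{c'},i}>\Delta_i$. For this $i$, the left side of (3.5) exceeds $\varphi_c(v)$, so $\kappa_nU\le\theta_n$. By (3.6),

$$\|v\|_{I_{c'},i}>\Delta_i/2,\qquad u_i^q\le q\kappa_n^{-q}\theta_n^{q-1}\Delta_i.\tag{3.7}$$

For $l\ge0$, let $n_l$ count these children with $2^l\eta_n\le\Delta_{i(c')}<2^{l+1}\eta_n$. Their sets $I_{c'}$ are disjoint subsets of $I_c$. Applying the second inequality of (3.7) at the smallest of their indices, we get
$$n_l(2^{l-1}\eta_n)^q\le q\kappa_n^{-q}\theta_n^{q-1}2^{l+1}\eta_n.$$
Since $\theta_n/\eta_n=2b_n^\gamma$, this says that $n_l\le q4^q\kappa_n^{-q}b_n^{\gamma(q-1)}2^{-l(q-1)}$. Sum over $l$ and use (3.3). □

We next distribute $M_n$ labels among the good children, by a rule that is implemented by maximizing convex functions of $v$.

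**Lemma 3.4.** *Let $c$ have level $n$. For each child $c'$ and each $\alpha\in\{1,\dots,M_n\}$, there is a convex 2-Lipschitz function $\Psi_{c',\alpha}$ on $\ell^q$ with the following properties.*

*(i) $\varphi_c-\eta_n\le\Psi_{c',\alpha}\le\hat\varphi_c+\eta_n$, and $\Psi_{c',\alpha}$ has a tail modulus $\Gamma_nt^q$, where $\Gamma_n$ does not depend on $c'$ or $\alpha$.*

*(ii) If $c$ is good for $v$, then for every $\alpha$ some child $c'$ is good for $v$ and satisfies*
$$\Psi_{c',\alpha}(v)\ge\Psi_{c',\alpha'}(v)+\frac{\eta_n}{2M_nb_n},\quad\forall\alpha'\ne\alpha.$$

*Proof.* Write $M=M_n$ and $\eta=\eta_n$, and list the children as $c_1,\dots,c_{b_n}$. For $h=1,2$, put
$$\psi_{l,h}=\varphi_c[I_{c_l},\hat\kappa_{n+1},h\eta]=\varphi_c+(\omega_{c_l}-h\eta)_+.$$
Define
$$\Psi_{c_i,\alpha}=\frac1{Mb_n}\Big(\sum_{l\le i}\big[(M-\alpha)\psi_{l,1}+\alpha\psi_{l,2}\big]+M(b_n-i)\varphi_c+\eta\big(\alpha i-\tfrac32\alpha^2\big)\Big).$$
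This is a convex combination of $\varphi_c$ and the $\psi_{l,h}$, plus a constant of absolute value at most $\eta$. Lemmas 2.4 and 3.3 give convexity, the Lipschitz bound, and (i).

For (ii), put
$$\chi_l=1-\frac{\psi_{l,1}(v)-\psi_{l,2}(v)}\eta\in[0,1],\qquad t_i=\sum_{l\le i}\chi_l.$$
Then $\chi_l=1$ if $\omega_{c_l}(v)\le\eta$, and $\chi_l=0$ if $\omega_{c_l}(v)\ge\theta_{n+1}$. Up to a term independent of $\alpha$, the value $\Psi_{c_i,\alpha}(v)$ equals $\eta(\alpha t_i-\frac32\alpha^2)/(Mb_n)$.

By Lemma 3.3 and (3.3), $t_{b_n}\ge3M$. Given $\alpha$, take the first $i$ with $t_i\ge3\alpha$. Then $\chi_i>0$, so $c_i$ is good, and $0\le t_i-3\alpha<1$. Replacing $\alpha$ by $\alpha+j$, where $j\neq0$ is an integer, lowers $\alpha t_i-\frac32\alpha^2$ by
$$\tfrac32j^2-j(t_i-3\alpha)\ge\tfrac12.$$
This proves (ii). □

The labels will serve as digits of the right-hand side $r$. Identify a label $\alpha$ of level $n$ with a vector $(\alpha^1,\dots,\alpha^k)\in\{1,\dots,N_n\}^k$. For $y\in\mathbb R^k$, put
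$$\Phi_{n,\alpha}(y)=2^{n+1}\rho_n^2\sum_{l=1}^k\sin\Big(\frac{y_l}{2^{n+1}\rho_n}+\frac{2\pi\alpha^l}{N_n}\Big).$$
The Hessian of this function has norm at most $2^{-n-1}$. Hence, for every sequence of labels $\boldsymbol\alpha=(\alpha_n)_{n\ge0}$, the function
$$\Phi_{\boldsymbol\alpha}(y)=\tfrac12|y|^2+\sum_{n\ge0}\Phi_{n,\alpha_n}(y)$$
is convex and differentiable. For $s\in\Sigma$, define
$$J_{s,\boldsymbol\alpha}(y,v)=\Phi_{\boldsymbol\alpha}(y)+\sum_{n\ge0}2^{-n-1}\Psi_{s|(n+1),\alpha_n}(v),$$
$$\varphi_s=\lim_n\varphi_{s|n},\qquad \hat\varphi_s=\lim_n\hat\varphi_{s|n},$$
$$H_s=\varphi_s+\max_{\boldsymbol\alpha}J_{s,\boldsymbol\alpha},\qquad \hat H_s=\hat\varphi_s+\max_{\boldsymbol\alpha}J_{s,\boldsymbol\alpha}.$$
The maximum is attained term by term, and $H_s\le\hat H_s$.

The series and the limit defining $\varphi_s$ converge uniformly in $s$ and $\boldsymbol\alpha$. Thus $\varphi_s(v)$, $J_{s,\boldsymbol\alpha}(y,v)$, and $H_s(y,v)$ are continuous in $s$. By Lemmas 2.4 and 3.4, the functions $H_s(y,\cdot)$ are 3-Lipschitz and have a common tail modulus

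$$\varrho(t)=\sum_{n\ge0}\Big(\min\{\kappa_nt,\kappa_n^q\eta_n^{1-q}t^q\}+2^{-n-1}\min\{2t,\Gamma_nt^q\}\Big).\tag{3.8}$$

By dominated convergence, $\varrho(t)/t\to0$ as $t\downarrow0$.

**Lemma 3.5.** *If $\|v\|\le\theta_0/2$ and $|r-y|\le\rho_0$, then there are $\bar s\in\Sigma$ and $\boldsymbol\alpha$ such that $\nabla\Phi_{\boldsymbol\alpha}(y)=r$ and*

$$\hat H_s(y,v)\le\varphi_{\bar s}(v)+J_{\bar s,\boldsymbol\alpha}(y,v)+|s-\bar s|^\beta,\quad\forall s\in\Sigma.\tag{3.9}$$

*Proof.* As $\alpha$ varies, $\nabla\Phi_{n,\alpha}(y)$ comes within $\pi\rho_n/N_n\le\rho_{n+1}$ of every point of $[-\rho_n,\rho_n]^k$ in the maximum norm. Choosing the labels successively, we obtain $\sum_n\nabla\Phi_{n,\alpha_n}(y)=r-y$.

Apply Lemma 3.4(ii) successively with these labels. This gives nested good cells, whose intersection is a point $\bar s$. By (3.4), $\alpha_n$ maximizes
$$\alpha\mapsto\Phi_{n,\alpha}(y)+2^{-n-1}\Psi_{\bar s|(n+1),\alpha}(v).$$

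Let $s$ belong to $c=\bar s|n$, and let $\boldsymbol\alpha'$ be arbitrary. Since $c$ is good,
$$\hat\varphi_s(v)\le\hat\varphi_c(v)\le\varphi_c(v)+\theta_n\le\varphi_{\bar s}(v)+\theta_n.$$
In $J_{s,\boldsymbol\alpha'}(y,v)-J_{\bar s,\boldsymbol\alpha}(y,v)$, the terms of index $i<n$ are nonpositive. For $i\ge n$, both values of $\Psi$ lie in $[\varphi_c(v)-\eta_i,\hat\varphi_c(v)+\eta_i]$, an interval of length at most $2\theta_n$. By (3.4), the term of index $i$ is therefore at most $3\cdot2^{-i-1}\theta_n$. Consequently,
$$\hat H_s(y,v)\le\varphi_{\bar s}(v)+J_{\bar s,\boldsymbol\alpha}(y,v)+4\theta_n.$$
If $s=\bar s$, let $n\to\infty$. Otherwise, take the largest possible $n$ and use $4\theta_n\le\sigma_{n+1}^\beta\le|s-\bar s|^\beta$. □

We now pass from functions to a set. Write $X=\mathbb R^d\times\mathbb R\times\mathbb R^k\times\ell^p$. For $x=(s,\tau,u,z)$, put

$$s(x)=s,\qquad Tx=(s,\tau),\qquad Bx=u,\qquad A_x(y,v)=y\cdot u+\langle v,z\rangle-\tau.\tag{3.10}$$

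**Lemma 3.6.** *Under Assumption B, there is a weakly compact $D\subseteq X$ with the following properties whenever $|y|\le1$, $\|v\|\le\theta_0/2$, and $|r-y|\le\rho_0$.*

*(i) Some $\bar x\in D$ satisfies $B\bar x=r$ and*
$$A_x(y,v)\le A_{\bar x}(y,v)+|s(x)-s(\bar x)|^\beta,\quad\forall x\in D.$$

*(ii) There are sequences $\{x_n'\},\{x_n''\}\subseteq D$ with $s(x_n')=s(x_n'')$ such that $\{x_n''-x_n'\}$ has no convergent subsequence, and along both of which*
$$(s(x),Bx,A_x(y,v))\to(s(\bar x),r,A_{\bar x}(y,v)).$$

*(iii) The points $x\in D$ that satisfy $Bx=r$ and maximize $A_{x'}(y,v)$ over $\{x'\in D:s(x')=s(x)\}$ form a relatively compact set.*

*Proof.* Let $P_\infty$ be the identity. For $s\in\Sigma$, a sequence $\boldsymbol\alpha$, and $i\in\mathbb N\cup\{\infty\}$, consider the convex function
$$G_{s,\boldsymbol\alpha,i}(y,v)=\varphi_s(P_iv)+J_{s,\boldsymbol\alpha}(y,v)\le H_s(y,v).$$
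Say that $x$ *supports* this function at $(y,v)$ if $s(x)=s$ and $A_x\le G_{s,\boldsymbol\alpha,i}$ everywhere, with equality at $(y,v)$. Such points exist and satisfy $Bx=\nabla\Phi_{\boldsymbol\alpha}(y)$.

The functions $G_{s,\boldsymbol\alpha,i}$ are uniformly bounded on bounded sets. Hence all points supporting them at some $(y,v)$ with $|y|,\|v\|\le1$ lie in a ball of radius $R_0$, and therefore in
$$D_0=\{x:\|x\|\le R_0,\ s(x)\in\Sigma,\ A_x\le H_{s(x)}\text{ everywhere}\}.$$
This set is weakly compact, because $H_s(y,v)$ is continuous in $s$.

Let $\delta_j$ be the $j$th unit vector of the last factor of $X$. Let $D_1$ consist of those $x\in D_0$ for which $A_{x+\delta_j}\le\hat H_{s(x)}$ everywhere for infinitely many $j$.

If $s\in\Sigma_0$ and $i<\infty$, then every point of $D_0$ supporting $G_{s,\boldsymbol\alpha,i}$ belongs to $D_1$. Indeed, for $j\ge i$ with $s^j=s$, definition (2.2) gives
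$$\varphi_{s|n}(P_iv')+v_j'\le\hat\varphi_{s|(n+1)}(v'),\quad\forall n,\ \forall v'\in\ell^q,$$
and we let $n\to\infty$.

Choose a sequence $\{x_i\}\subseteq D_1$ having every point of $D_1$ as a norm cluster point. Choose $j_1<j_2<\cdots$ with $A_{x_i+\delta_{j_i}}\le\hat H_{s(x_i)}$. Since $k\ge1$, we can choose $h_i\to0$ in $\mathbb R^k$ so that the points
$$\tilde x_i=x_i+\delta_{j_i}+(0,|h_i|,h_i,0)$$
have pairwise distinct images under $B$. Put
$$D=D_0\cup\{\tilde x_i:i\ge1\}.$$
This set is weakly compact, since $\tilde x_i-x_i\rightharpoonup0$. Every $x\in D$ satisfies $A_x(y,v)\le\hat H_{s(x)}(y,v)$ when $|y|\le1$.

(i) Take $\bar s$ and $\boldsymbol\alpha$ from Lemma 3.5, and let $\bar x$ support $G_{\bar s,\boldsymbol\alpha,\infty}$ at $(y,v)$. The assertion follows from (3.9).

(ii) Choose $s_n\in\Sigma_0$ tending to $\bar s$, and let $x^{(n)}\in D_1$ support $G_{s_n,\boldsymbol\alpha,n}$ at $(y,v)$. Then $Bx^{(n)}=r$ and $A_{x^{(n)}}(y,v)\to A_{\bar x}(y,v)$. Choose increasing indices $i_n$ with $\|x_{i_n}-x^{(n)}\|\to0$, and put $x_n'=x_{i_n}$ and $x_n''=\tilde x_{i_n}$. Their difference is $\delta_{j_{i_n}}+o(1)$. It is weakly null and has no norm convergent subsequence, which proves (ii).

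(iii) At most one $\tilde x_i$ satisfies $B\tilde x_i=r$. It therefore suffices to consider maximizers $x=(s,\tau,r,z)$ in $D_0$. The set $D_0$ contains a point $x'$ with $s(x')=s$ and $A_{x'}(y,v)=H_s(y,v)$. Hence $A_x(y,v)=H_s(y,v)$, and $z\in\partial_vH_s(y,v)$.

For $h\in\ell^q$ with $P_ih=0$ and $\|h\|=t$, the Lipschitz bound and (3.8) give
$$\langle h,z\rangle\le H_s(y,v+h)-H_s(y,v)\le\varrho(t)+6\|v-P_iv\|.$$
Thus
$$\|z-P_iz\|\le\frac{\varrho(t)+6\|v-P_iv\|}t.$$
The right side does not depend on $x$. Letting $i\to\infty$ and then $t\downarrow0$ proves relative compactness. □

We can now state the main result.

**Theorem 3.7.** *Let $X$, $Y$, and $C$ be as in Assumption A(i), and suppose that*
$$(m-1)(p-1)>1,\qquad 1\le k\le2m-3.$$
*Then there are $D,T,B$ satisfying Assumption A for which $\mathcal E$ is a neighborhood of $(0,0)$. That is, for all sufficiently small $(w,r)$, the problem $(\mathrm{VQVI})_{w,r}$ has a nonempty compact solution set and is not LP well posed in any of the four senses.*

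*Proof.* Assumption B holds with $\beta=1$. Take $T,B$ from (3.10) and $D$ from Lemma 3.6. Write $w=(w_1,w_2,w_3,w_4)$ according to the factors of $X$, and put
$$y=\frac{w_3}{1-w_2},\qquad v=\frac{w_4}{1-w_2}.$$
For small $(w,r)$, we have $|w_1|\le1$ and $|w_2|\le\frac12$, and Lemma 3.6 applies. A direct calculation gives

$$T_wx=\big(s(x),\,-w_1\cdot s(x)-(1-w_2)A_x(y,v)\big).\tag{3.11}$$

By (2.1) and Lemma 3.6(i),
$$\xi(T_w(x-\bar x))\ge\big(4m-1-\tfrac32\big)|s(x)-s(\bar x)|\ge0,\quad\forall x\in D.$$
Thus $\bar x$ is a solution.

By (3.11), every solution $x$ maximizes $A_{x'}(y,v)$ among the points $x'\in D$ with $s(x')=s(x)$. The solution set is closed, so it is compact by Lemma 3.6(iii).

Along both sequences of Lemma 3.6(ii), we have $T_wx\to T_w\bar x$ and $Bx\to r$. By Lemma 2.2, both are approximating sequences. If the problem were LP well posed, they would converge along a common subsequence. So would their difference, a contradiction. □

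**Theorem 3.8.** *Let $X$, $Y$, and $C$ be as in Assumption A(i), and suppose that $(m-1)(p-1)>2$ and $1\le k\le m-2$. Then there are data satisfying Assumption A, with a convex constraint set, such that $(\mathrm{VQVI})_{w,r}$ is solvable but not LP well posed for all sufficiently small $(w,r)$.*

*Proof.* Apply Lemma 3.6 with $\beta=2$. Put $x^\sharp=x+(0,|s(x)|^2,0,0)$, and take as constraint set the closed convex hull $D^\sharp$ of $\{x^\sharp:x\in D\}$. Define $y,v$ as in the preceding proof, and put
$$\bar s=s(\bar x),\qquad a=w_1-2(1-w_2)\bar s.$$
Then $|a|\le1+3\sqrt d\le4m$, so $a\in\Lambda$. For $x\in D$,
$$(a,1)\cdot T_wx^\sharp=(1-w_2)\big(|s(x)-\bar s|^2-|\bar s|^2-A_x(y,v)\big).$$
By Lemma 3.6(i), $\bar x^\sharp$ minimizes the functional $(a,1)\cdot T_w$ on $D^\sharp$, and hence is a solution.

The sequences $(x_n')^\sharp$ and $(x_n'')^\sharp$ are approximating sequences, since their images under $(T_w,B)$ tend to that of $\bar x^\sharp$. Their difference is $x_n''-x_n'$, so we conclude as before. □

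Combining Proposition 3.1 with Theorems 3.2 and 3.7 gives the following classification.

**Corollary 3.9.** *Let $(m-1)(p-1)>1$. Data satisfying Assumption A with a nonmeager exceptional set exist if and only if $1\le k\le2m-3$. This applies to $\ell^2$ for all $m\ge3$, and to $\ell^p$, $p>2$, for all $m\ge2$.*

*Remark 3.10.* (i) All small perturbations in Theorem 3.7 satisfy the hypotheses of [2, Theorems 3.7 and 3.9]. The Kuratowski condition in those theorems therefore cannot be dropped, even if the conclusion is sought only for a dense set of pairs $(w,r)$.

(ii) In the same example, the approximately feasible subsets of $D$ and the level sets of $f_w$ are weakly compact. Hence compactness in [2, Propositions 3.12 and 3.13] cannot be relaxed to weak compactness in this dense sense, even when the solution set is assumed nonempty and compact. By Proposition 3.1, the functional constraints are responsible for this last failure.

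(iii) We do not settle the range $1\le k\le2m-3$ when $(m-1)(p-1)\le1$. In $\ell^2$, this leaves only $(m,k)=(2,1)$. For convex sets, compactness of the solution sets is not claimed, and the case $k=m-1$ is not decided. The examples are asserted to persist only under the perturbations $(w,r)$, not under arbitrary changes of $T$ or $B$.
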